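# A short proof of perfect recovery by continuum Isomap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Continuum Isomap embeds a manifold by means of the leading eigenfunctions of an integral operator built from geodesic distances. Zha and Zhang proved that it recovers an isometric parameterization over a convex domain up to a rigid motion. A proof is given that needs a single computation: averaging a four-point identity yields the eigenfunction expansion of the kernel, and the theorem is read off from that expansion. The argument also determines the whole nonzero spectrum and shows that the normalized eigenfunctions exist. The same identity gives the perturbation formula for non-isometric parameterizations.

*Keywords:* Manifold learning; Continuum Isomap; Multidimensional scaling; Principal axes

## 1. Introduction

High-dimensional observations often depend on only a few parameters, and manifold learning seeks to recover those parameters from the data. Isomap (Tenenbaum et al., 2000) does so by applying classical multidimensional scaling (MDS) to geodesic distances. Zha and Zhang (2003, 2007) formulated a continuous version in which an integral operator replaces the MDS matrix. Their main result (Zha and Zhang, 2007, Theorem 1) says that, for an isometric image of an open convex set, the leading eigenfunctions are the parameters up to a rigid motion.

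The same operator was later studied on metric measure spaces by Adams et al. (2020), Kroshnin et al. (2022) and Lim and Mémoli (2022), whose Section 3.6 concerns its spectrum for Euclidean data. The finite ancestor of the theorem is the duality between MDS and principal component analysis (Gower, 1966).

This note bases the theorem on the following observation.

> The Isomap kernel is an average of inner products of independent vectors. Written in the principal axes of the parameter domain, this average is already an eigenfunction expansion.

The ingredients are known. The four-point expression we use is the quasi-inner product of Berg and Nikolaev (2008). Lyons (2013, proof of Proposition 2.6) represents double centering as the average of such an expression, and the role of principal axes goes back to Gower (1966). Our contribution is to combine them so that the intermediate computations of the earlier proofs are not needed.

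Section 2 defines the operator. Section 3 proves the theorem and compares the proof with earlier ones. Section 4 treats the non-isometric case, and Section 5 concludes.

## 2. The continuum Isomap kernel

Let $\Omega\subset\mathbb R^d$ be open, and let $f:\Omega\to\mathcal M$ be a one-to-one parameterization of $\mathcal M=f(\Omega)$. We use $f$ to identify functions on $\mathcal M$ with functions on $\Omega$. We write $d_f(s,t)$ for the geodesic distance between $f(s)$ and $f(t)$, and $\|\cdot\|$ for the Euclidean norm.

A sampling density $\rho\ge 0$ gives the measure and inner product

$$
d\mu=H(\tau)\,d\tau,\qquad H=\rho\sqrt{\det(J_f^{\mathrm T}J_f)},\qquad \langle g,h\rangle=\int_\Omega gh\,d\mu ,
$$

where $J_f$ is the Jacobian matrix of $f$. The theorem involves the mean vector and scatter matrix

$$
c=\frac1{\mu(\Omega)}\int_\Omega\tau\,d\mu,\qquad A=\int_\Omega(\tau-c)(\tau-c)^{\mathrm T}d\mu .
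$$

We assume only what is needed to define them: $0<\mu(\Omega)<\infty$ and $\int_\Omega\|\tau\|^2d\mu<\infty$.

**Definition.** Let $z$ and $w$ be independent random points with law $\mu/\mu(\Omega)$. The *continuum Isomap kernel* is

$$
K(s,t)=\tfrac12\,\mathbb E\big[d_f^2(s,w)+d_f^2(z,t)-d_f^2(s,t)-d_f^2(z,w)\big], \tag{1}
$$

and its integral operator is $(Tg)(s)=\int_\Omega K(s,t)g(t)\,d\mu(t)$. An *eigenfunction* is a nonzero square-integrable function $g$ satisfying $Tg=\lambda g$ at every point of $\Omega$.

Term by term, (1) is the kernel $K_f$ of Zha and Zhang (2007, Section 4). They integrate the first two terms over the same variable. Using two different variables changes neither integral, and it makes the bracket match the Euclidean identity

$$
\|s-w\|^2+\|z-t\|^2-\|s-t\|^2-\|z-w\|^2=2(s-z)^{\mathrm T}(t-w). \tag{2}
$$

To verify (2), note that the four squared norms $\|s\|^2,\|t\|^2,\|z\|^2,\|w\|^2$ cancel on the left, leaving the four cross terms on the right.

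## 3. Perfect recovery

We now state the theorem in full. Its proof uses only (2) and elementary linear algebra.

**Theorem 1** (Zha and Zhang, 2007). *Let $\Omega$ be open and convex, and let $f$ be an isometry, so that $d_f(s,t)=\|s-t\|$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the $d$ largest eigenvalues of $T$, counted with multiplicity. Let $\phi=[\phi_1,\dots,\phi_d]^{\mathrm T}$ consist of any corresponding eigenfunctions with*

$$
\langle\phi_i,\phi_j\rangle=\lambda_i\delta_{ij}. \tag{3}
$$

*Then there is an orthogonal matrix $P$ such that*

$$
\phi(\tau)=P(\tau-c)\qquad\text{for all }\tau\in\Omega .
$$

*Moreover, $A$ is positive definite, its eigenvalues are $\lambda_1,\dots,\lambda_d$, and the rows of $P$ are corresponding eigenvectors.*

**Proof.** Choose an orthogonal $Q$ with $QAQ^{\mathrm T}=\operatorname{diag}(a_1,\dots,a_d)$, where $a_1\ge\dots\ge a_d$. The principal coordinates $u(\tau)=Q(\tau-c)$ then satisfy $\langle u_i,u_j\rangle=a_i\delta_{ij}$. Each $u_j$ vanishes only on a hyperplane, which is $\mu$-null, so $a_j>0$ and $A$ is positive definite.

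By (1), (2) and the independence of $z$ and $w$,

$$
K(s,t)=\mathbb E\big[(s-z)^{\mathrm T}(t-w)\big]=(s-c)^{\mathrm T}(t-c)=\sum_{j=1}^d u_j(s)u_j(t). \tag{4}
$$

Thus $T$ takes its values in the span of the $u_j$ and multiplies $u_j$ by $a_j$. Its nonzero eigenvalues are therefore exactly $\lambda_j=a_j$, and those $u_j$ with $a_j=\lambda$ form a basis of the eigenspace of $\lambda>0$.

The $\phi_j$ with the same indices form another basis of that eigenspace. Both bases are orthogonal, with all vectors of length $\sqrt\lambda$, so they differ by an orthogonal matrix. Collecting these blocks gives $\phi=Ru=P(\tau-c)$, with $R$ and $P=RQ$ orthogonal. Condition (3) now reads $PAP^{\mathrm T}=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, which is the last assertion. $\square$

**Remark.** The proof also shows that eigenfunctions satisfying (3) exist, namely $\phi=u$, and that $T$ has rank exactly $d$. It allows repeated eigenvalues, an unbounded $\Omega$, and a density that vanishes on part of $\Omega$.

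### 3.1. The role of convexity

Convexity serves only to connect the infinitesimal notion of isometry with the distance formula in the hypothesis. If $J_f^{\mathrm T}J_f=I$, then $f$ preserves the lengths of curves. Every curve from $s$ to $t$ has length at least $\|s-t\|$, and in a convex domain the segment attains this value. Hence $d_f(s,t)=\|s-t\|$.

### 3.2. Finite samples

The existence of a density was used only to show that $\mu$ is not concentrated on a hyperplane. The proof therefore applies unchanged to the counting measure on a finite sample that affinely spans $\mathbb R^d$. On the sample, $K$ is then the usual Isomap matrix formed from exact geodesic distances. Since the conclusion holds at every $\tau\in\Omega$, the eigenvalue equation also embeds out-of-sample points exactly.

### 3.3. Comparison with earlier proofs

The earlier arguments have two computational stages.

The first stage evaluates the kernel. Zha and Zhang (2007) expand it about $c$ and then show that two correction terms vanish. Lyons (2013, Proposition 3.5) computes the single and double averages of the squared distance through the variance and then subtracts. In (4) there are no correction or variance terms, because the cancellation takes place in (2), before any integration.

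The second stage finds the eigenfunctions. Zha and Zhang introduce the vectors

$$
p_j=\lambda_j^{-1}\int_\Omega(\tau-c)\phi_j\,d\mu
$$

and carry out three substitutions. These show in turn that $\phi_j$ is affine, that the $p_j$ are orthonormal, and that $Ap_j=\lambda_jp_j$. The textbook argument for finite samples instead transfers eigenvectors between the Gram matrix and the scatter matrix (Gower, 1966; Mardia et al., 1979, Chapter 14). Neither step occurs above, because (4) presents $T$ in diagonal form.

The one tool we use that Zha and Zhang do not is the orthogonal diagonalization of a symmetric $d\times d$ matrix. In return, the existence of the normalized eigenfunctions, which their proof takes as given, becomes a conclusion. The original proof was already short, so the saving is modest in absolute terms.

## 4. The non-isometric case

Formula (1) is linear in $d_f^2$. It therefore also gives a short proof of the perturbation formula of Zha and Zhang (2007, Theorem 3). To make all integrals below absolutely convergent, we assume in this section that $\|\tau\|$ and $d_f(\tau_0,\tau)$ lie in $L^4(\mu)$ for some $\tau_0\in\Omega$.

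**Theorem 2** (Zha and Zhang, 2007). *Write $d_f^2(s,t)=\alpha\|s-t\|^2+\eta(s,t)$ with $\alpha$ constant, and let $g$ be an eigenfunction of $T$ with eigenvalue $\lambda\ne0$. Then*

$$
g(s)=p^{\mathrm T}(s-c)+\mathbb E\,\varepsilon(z)-\varepsilon(s),
$$

*where*

$$
p=\frac\alpha\lambda\int_\Omega(t-c)g(t)\,d\mu(t),\qquad
\varepsilon(s)=\frac1{2\lambda}\int_\Omega\eta(s,t)g(t)\,d\mu(t).
$$

**Proof.** The bracket in (1) changes sign when $s$ and $z$ are exchanged. Hence $\int_\Omega K(s,t)\,d\mu(s)=0$, and $g=Tg/\lambda$ has mean zero. As in (4),

$$
K(s,t)=\alpha(s-c)^{\mathrm T}(t-c)+\tfrac12\,\mathbb E\big[\eta(s,w)+\eta(z,t)-\eta(s,t)-\eta(z,w)\big].
$$

Integrate against $g(t)\,d\mu(t)/\lambda$. The two terms that do not contain $t$ drop out, and the other three give the stated formula. $\square$

## 5. Conclusions

Perfect recovery by continuum Isomap follows from the single line (4). A four-point identity turns the kernel into an inner product, and principal coordinates make that inner product an eigenfunction expansion. The only remaining freedom is an orthogonal change of basis within each eigenspace. Since the four-point formula is linear in the squared distance, it also isolates the error term when the parameterization is not an isometry.
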